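# The Cost of the Symmetric Secant Equation in Derivative-Free Projection Methods for Convex Constrained Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DFSR1 method of Awwal et al. uses a modified symmetric rank-one (SR1) matrix that no longer satisfies the secant equation. We show that no symmetric update can restore this equation without a loss in the worst case. We consider hyperplane projection methods that start along the negative residual and form secant pairs $(s,y)$ from consecutive iterates. For any line search parameters, there is a Lipschitz monotone equation on $\mathbb{R}^3_+$ on which every symmetric secant method converges to a non-solution, unless a trial point hits the solution exactly. A variant on $\mathbb{R}^4_+$ removes this exception for directions in the span of past residuals and steps. For such directions, with $y$ shifted to $y+ts$ and monotonicity modulus $m\ge0$, the optimal worst-case iteration count at a fixed small tolerance is $\Theta\big((m+t)^{-2}(m+t^2)^{-1}\big)$ as $m+t\downarrow0$. The count for DFSR1 stays bounded. For convex gradients, with the unweighted line search and no shift, the optimal count at tolerance $\varepsilon$ is $\Theta(\varepsilon^{-4})$, against $O(\varepsilon^{-2})$ for DFSR1.

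**Keywords:** nonlinear monotone equations; projection method; symmetric rank-one update; secant equation; lower complexity bound

**MSC:** 90C30; 90C53; 90C56

## 1. Preliminaries and Motivation

Throughout, $A\subseteq\mathbb{R}^n$ is nonempty, closed and convex, $P_A$ is the projection onto $A$, and $\|\cdot\|$ is the Euclidean norm. We work with mappings $V:\mathbb{R}^n\to\mathbb{R}^n$ such that

$$(x-y)^T(V(x)-V(y))\ge m\|x-y\|^2, \tag{1}$$

$$\|V(x)-V(y)\|\le L\|x-y\| \tag{2}$$

for all $x,y$, where $L>0$ and $0\le m\le L$. The case $m=0$ is ordinary monotonicity. The problem is to solve

$$V(x)=0,\qquad x\in A. \tag{3}$$

Many derivative-free methods for (3) use the hyperplane projection of Solodov and Svaiter [1], adapted to convex constraints in [2]. Gonçalves and Menezes [3] give a convergence framework for safeguarded directions. Yoon et al. [4] prove $O(\varepsilon^{-2})$ bounds for the negative residual direction without constraints.

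Quasi-Newton versions take the direction $p_k=-M_kV(x_k)$, where $M_k$ is symmetric and satisfies the secant equation

$$M_k\bar y_{k-1}=s_{k-1}. \tag{4}$$

Here $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=V(x_k)-V(x_{k-1})$ and $\bar y_{k-1}=y_{k-1}+ts_{k-1}$. Shifts of this kind were used by Li and Fukushima [5] in minimization, and in [6,7] for monotone equations.

Awwal et al. [8] derived their DFSR1 method from the memoryless SR1 formula. They changed the denominator, rescaled the identity term alone, and proved convergence for fixed $t>0$. These changes give up (4), which is the property that defines SR1. An obvious way to try to improve their method is therefore to restore (4), perhaps with more memory or another update, and to reduce the shift. We determine what this must cost.

The closest negative results that we know concern unconstrained minimization. Powell [9] and Dai [10] gave nonconvex examples on which conjugate gradient and BFGS methods fail, and Diao [11] treats arbitrary strong Wolfe constants. In [10,11], conjugacy determines the next direction in the plane, so one example covers many methods. We borrow the idea of using nothing about an update except conjugacy. Liu et al. [12] show that DFP can fail on a strongly convex function for suitably chosen Wolfe steps. In our examples the mapping is monotone, the steps come from the usual backtracking rule, and the directions are not determined. We know of no earlier complexity lower bound for the whole class of symmetric secant projection methods.

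The contributions, all for Algorithm 1 below, are as follows.

1. For $t=0$, one example makes all symmetric secant methods converge to a non-solution, unless a trial point is an exact zero (Theorem 2). Directions in the span of past residuals and steps cannot benefit from this exception on a modified example (Proposition 1).
2. For such directions, at a fixed small tolerance, the optimal iteration count has order $(m+t)^{-2}(m+t^2)^{-1}$ as $m+t\downarrow0$. This is $t^{-4}$ for $m=0$ and $m^{-3}$ for $t=0$. A sized memoryless SR1 method attains it (Corollary 1).
3. The iteration count of DFSR1 at a fixed tolerance is bounded independently of $m$ and $t\in[0,1]$ (Theorem 1).
4. For convex gradients, the unweighted line search and $t\le\varepsilon^2$, the optimal count for secant methods is $\Theta(\varepsilon^{-4})$, while DFSR1 needs $O(\varepsilon^{-2})$ iterations (Theorem 4).

Section 2 describes the methods and proves the upper bounds. Section 3 contains the examples, Section 4 treats gradients, and Section 5 concludes.

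## 2. Projection Methods with Their Convergence Results

**Assumption 1.** *The mapping $V$ satisfies (1) and (2), problem (3) has a solution $\hat x$ with $\|x_0-\hat x\|\le D$, and $0\le t\le1$.*

Write $V_k=V(x_k)$, and abbreviate $s=s_{k-1}$ and $\bar y=\bar y_{k-1}$. The DFSR1 direction of [8] is $p_k=-M_kV_k$ with

$$M_k=\max\{\mu_k,\lambda_k\}I+\frac{(s-\bar y)(s-\bar y)^T}{\max\{\bar y^Ts,\|\bar y\|^2\}},\qquad \lambda_k=\frac{\|s\|^2}{\bar y^Ts}. \tag{5}$$

The scalar $\mu_k$ is defined in Equation (21) of [8], and its value will not matter.

Sizing the identity before updating, as in [13,14], keeps SR1 positive definite and preserves (4). We write SSR1 for the method with

$$M_k=\xi_kI+\frac{(s-\xi_k\bar y)(s-\xi_k\bar y)^T}{(s-\xi_k\bar y)^T\bar y},\qquad \xi_k=\frac{\bar y^Ts}{2\|\bar y\|^2}. \tag{6}$$

If $\bar y^Ts=0$, which can happen only when $m=t=0$, both methods take $p_k=-V_k$.

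The lower bounds apply to a much larger class.

**Definition 1.** *Let $\delta\ge0$. The directions are $(t,\delta)$-conjugate if, for each $k\ge1$, there are $t_k\in[0,t]$ and $\theta_k\ge0$ such that*

$$\big|(y_{k-1}+t_ks_{k-1})^Tp_k+\theta_ks_{k-1}^TV_k\big|\le\delta\theta_k\|s_{k-1}\|\,\|V_k\|. \tag{7}$$

---

**Algorithm 1: The scheme of [8] with a free direction.**

**Input:** $x_0\in A$, $\rho\in(0,1)$, $\sigma,\kappa>0$, $\ell\in(0,2)$, $q\in[1,\infty]$. Set $k=0$.

**Step 1:** Stop if $V_k=0$.

**Step 2:** Take $p_0=-V_0$. For $k\ge1$, take a direction with $V_k^Tp_k<0$.

**Step 3:** Let $h_k=x_k+\tau_kp_k$, where $\tau_k$ is the largest $\tau\in\{\kappa,\kappa\rho,\kappa\rho^2,\dots\}$ with

$$-V(x_k+\tau p_k)^Tp_k\ge\sigma\tau\|V(x_k+\tau p_k)\|^{1/q}\|p_k\|^2. \tag{8}$$

**Step 4:** Stop if $V(h_k)=0$ (an *exact hit*). Otherwise set

$$x_{k+1}=P_A\big(x_k-\alpha_kV(h_k)\big),\qquad \alpha_k=\ell\,\frac{V(h_k)^T(x_k-h_k)}{\|V(h_k)\|^2}. \tag{9}$$

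**Step 5:** Increase $k$ by one and return to Step 1.

---

**Remark 1.** Condition (7) holds whenever $p_k=-M_kV_k$ with $M_k$ symmetric and $\|M_k\bar y-\theta_ks\|\le\delta\theta_k\|s\|$. Thus $\delta=0$ covers SR1, BFGS, DFP and PSB with any memory or sizing. For $\delta=0$, (7) is the conjugacy condition of Dai and Liao [15]. It includes those of Hestenes–Stiefel ($\theta_k=0$) and Perry [16] ($\theta_k=1$). We consider runs in which the direction rule always supplies a direction in Step 2.

**Remark 2.** The line search (8) comes from [17]. It terminates because $V_k^Tp_k<0$. For $q=\infty$ the weight $\|\cdot\|^{1/q}$ is read as $1$. This is the unweighted test of [6], under which an exact hit is impossible.

Call iteration $k$ *complete* if it produces $x_{k+1}$. Let $N(\varepsilon)$ be the number of complete iterations with $\|V_k\|>\varepsilon$, and put

$$d_k=\|h_k-x_k\|,\qquad \pi_k=\min\Big\{\|p_k\|,\frac{-V_k^Tp_k}{\|p_k\|}\Big\},\qquad \Delta_k=\|x_k-\hat x\|^2-\|x_{k+1}-\hat x\|^2.$$

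Constants in this section are positive and depend only on $L,D,\sigma,\kappa,\rho,\ell$, and on $\varepsilon$ where indicated.

**Lemma 1.** *Under Assumption 1, every complete iteration satisfies $0<\|s_k\|\le\alpha_k\|V(h_k)\|\le2d_k$ and*

$$d_k\ge c_1\pi_k,\qquad \Delta_k\ge c_1d_k^4+2\alpha_kV(h_k)^T(h_k-\hat x). \tag{10}$$

*If also $\|V_k\|>\varepsilon$, then*

$$\Delta_k\ge c_\varepsilon d_k^2(d_k^2+m). \tag{11}$$

**Proof.** By (8) and (1),

$$\sigma\|V(h_k)\|^{1/q}d_k^2\le V(h_k)^T(x_k-h_k)\le V_k^T(x_k-h_k). \tag{12}$$

Hence $g_k=V(h_k)^T(x_k-h_k)/\|V(h_k)\|$ lies in $(0,d_k]$, and $\alpha_k\|V(h_k)\|=\ell g_k$. Since $P_A$ is nonexpansive, $\|s_k\|\le\ell g_k$ and

$$\Delta_k\ge\ell(2-\ell)g_k^2+2\alpha_kV(h_k)^T(h_k-\hat x).$$

The last term is nonnegative by (1). Thus $s_k\ne0$, $\|x_k-\hat x\|\le D$ and $\|V_k\|\le LD$.

Put $B=1+L+LD(1+L/\sigma)$. If $\|V(h_k)\|\ge1$, then (12) gives $d_k\le LD/\sigma$. So $\|V(h_k)\|\le B$ in every case. By (12) again,

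$$g_k\ge\sigma d_k^2/B,\qquad \alpha_k\ge\ell\sigma d_k^2/B^2.$$

This proves the second inequality in (10).

If $\tau_k=\kappa$, then $d_k\ge\kappa\pi_k$. If $d_k\ge\rho$, then $d_k\ge\rho\pi_k/B$ because $\pi_k\le\|V_k\|\le B$. In the remaining case, the point $h'=x_k+\tau_kp_k/\rho$ was rejected and $\|V(h')\|\le LD+L\le B$. Therefore

$$\pi_k\le\frac{Ld_k}{\rho}-\frac{V(h')^Tp_k}{\|p_k\|}\le\frac{(L+\sigma B)d_k}{\rho},$$

which completes (10).

Finally, let $\|V_k\|>\varepsilon$. If $d_k\le\varepsilon/(2L)$, then $\|h_k-\hat x\|\ge\varepsilon/(2L)$. The last term of (10) is then at least $\ell\sigma\varepsilon^2md_k^2/(2B^2L^2)$. Otherwise $m\le L\le4L^3d_k^2/\varepsilon^2$, and the term $c_1d_k^4$ suffices. □

**Lemma 2.** *Under Assumption 1, DFSR1 satisfies $\pi_k\ge\|V_k\|/(L+3)$. SSR1 satisfies*

$$\pi_k\ge\frac{(m+t)\|V_k\|}{2(L+1)^2},\qquad\text{and, for }k\ge1,\qquad \pi_k\ge\frac{|s_{k-1}^TV_k|}{2(L+1)\|s_{k-1}\|}. \tag{13}$$

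**Proof.** The claims are immediate when $p_k=-V_k$. Otherwise $\bar y^Ts>0$. If $0\prec M_k\preceq\Lambda I$, then $\|p_k\|^2\le\Lambda V_k^TM_kV_k$, so

$$\frac{-V_k^Tp_k}{\|p_k\|}\ge\Big(\frac{V_k^TM_kV_k}{\Lambda}\Big)^{1/2}. \tag{14}$$

For DFSR1, put $\vartheta=\max\{\mu_k,\lambda_k\}\ge\lambda_k\ge1/(L+1)$. Since $\|s-\bar y\|^2\le\|s\|^2+\|\bar y\|^2$, the rank-one term in (5) has norm at most $\lambda_k+1\le(L+2)\vartheta$. Hence $\vartheta I\preceq M_k\preceq(L+3)\vartheta I$, and (14) gives the claim.

For SSR1, the denominator in (6) is $\bar y^Ts/2$, and the rank-one term has norm $2\lambda_k-3\xi_k$. Hence $\xi_kI\preceq M_k\preceq2\lambda_kI$. The first bound in (13) follows from (14) and

$$\xi_k\ge\frac{m+t}{2(L+1)^2},\qquad \frac1{\lambda_k}\ge m+t.$$

By (4), $s^TV_k=\bar y^TM_kV_k$. The Cauchy–Schwarz inequality, in the Euclidean inner product and in that of $M_k$, gives

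$$|s^TV_k|\le(L+1)\|s\|\|p_k\|,\qquad (s^TV_k)^2\le(\bar y^Ts)\,V_k^TM_kV_k.$$

Now (14) with $\Lambda=2\lambda_k$ yields the second bound. □

**Lemma 3.** *Under Assumption 1, every complete iteration $k\ge1$ of SSR1 satisfies*

$$V_k^T(x_k-x)\le c_2(d_{k-1}+d_k)\|x_k-x\|\qquad\text{for all }x\in A. \tag{15}$$

**Proof.** Let $U=V(h_{k-1})$. The projection in (9) gives $(s+\alpha_{k-1}U)^T(x-x_k)\ge0$ for $x\in A$. Taking $x=x_{k-1}$ shows that $\|s\|/\alpha_{k-1}\le|U^Ts|/\|s\|$. For general $x\in A$ we therefore obtain

$$U^T(x_k-x)\le\frac{|U^Ts|}{\|s\|}\|x_k-x\|.$$

Since $\|U-V_k\|\le3Ld_{k-1}$,

$$V_k^T(x_k-x)\le\Big(\frac{|V_k^Ts|}{\|s\|}+6Ld_{k-1}\Big)\|x_k-x\|.$$

Apply (13) and (10). □

We also use the Baillon–Haddad theorem [18]: if $V$ is the $L$-Lipschitz gradient of a convex function on $\mathbb{R}^n$, then

$$\|V(x)-V(y)\|^2\le L\,(x-y)^T(V(x)-V(y)). \tag{16}$$

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. There is a constant $C_\varepsilon$, independent of $n$, $m$ and $t$, such that:*

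*(i) DFSR1 satisfies $N(\varepsilon)\le C_\varepsilon$.*

*(ii) If $m+t>0$, then SSR1 satisfies $N(\varepsilon)\le C_\varepsilon(m+t)^{-2}(m+t^2)^{-1}$.*

*In both cases, every infinite run converges to a solution. The same holds for SSR1 with $m=t=0$ if $\hat x$ is interior to $A$ or $V$ is a convex gradient.*

**Proof.** Insert Lemma 2 and $d_k\ge c_1\pi_k$ into (11). Since $\sum_k\Delta_k\le D^2$ and $(m+t)^2+m\ge m+t^2$, we get (i) and (ii). In these cases $V_k\to0$ along an infinite run, so its cluster points solve (3).

Now consider SSR1 with $m=t=0$. By (10), $d_k\to0$. By (15), every cluster point $x^*$ minimizes the linear function $x\mapsto V(x^*)^Tx$ over $A$. Monotonicity shows that $\hat x$ is also a minimizer. If $\hat x$ is interior, this forces $V(x^*)=0$. For a gradient, $V(x^*)=0$ follows from (16).

In all cases the distance to a cluster point that solves (3) is nonincreasing, by Lemma 1 applied to that solution. Hence the whole sequence converges. □

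## 3. Counterexample and Lower Bounds

Fix the parameters of Algorithm 1 and set

$$R=1+\frac{26}{\sigma},\qquad \tau_*=\min\Big\{\kappa,\frac{\rho}{16\sigma R}\Big\},\qquad \eta_0=\frac{\min\{1,\sigma\}\tau_*}{10}<\frac1{4000}.$$

Let $A=\mathbb{R}^3_+$, write $x=(a,b,z)$, and define $V=(v_1,v_2,v_3)$ by

$$V(a,b,z)=\big(ma-z,\ \ f(b)+z,\ \ a-b+24z\big). \tag{17}$$

For $0<\eta\le\eta_0$ we use two choices of $f$:

$$\text{(I)}\quad f(b)=\frac{\eta b^3}{R^2+b^2},\ \ m=0;\qquad\qquad \text{(II)}\quad f(b)=\eta b,\ \ 0\le m\le\eta.$$

In both cases $f$ is strictly increasing and

$$(x-x')^T(V(x)-V(x'))=m(a-a')^2+(b-b')(f(b)-f(b'))+24(z-z')^2. \tag{18}$$

Thus (1) holds. Taking $x'=0$ shows that a zero has $b=z=0$, and then $a=0$. The mapping is the sum of a $24$-Lipschitz diagonal mapping and a skew matrix of norm $\sqrt2$, so (2) holds with $L=26$. Since $f(b)/b^3$ decreases for $b>0$, we also have

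$$0<f(b)\le\eta b,\qquad \tfrac12f(b)\le f(b')\le2f(b)\qquad(b>0,\ |b'-b|\le b/10). \tag{19}$$

The starting points and the trapping region lie in the face $z=0$:

$$X_0=\{(a,b,0):|a-6R|\le R/2,\ |b-2R|\le R/2\},$$

$$T=\{(a,b,0):4R\le a\le8R,\ 0<b\le3R\}.$$

Note that $X_0\subset T$, that $\|x\|\le7R$ on $X_0$, and that $\|V\|\ge R$ on $T$.

The mechanism is as follows. On $T$ the residual is almost normal to the face, and its small tangential part moves the iterates so that the residual grows. The vector $y_{k-1}$ is then almost parallel to $V_k$. Conjugacy requires $\bar y^Tp_k\ge0$, while descent requires $V_k^Tp_k<0$. So $p_k$ is almost orthogonal to $V_k$, and the resulting short step recreates the same situation.

**Lemma 4.** *If $\|V_k\|\ge R$ and $V(h_k)\ne0$, then $e=x_k-h_k$ satisfies*

$$\sigma\|e\|^2\le V(h_k)^Te\le V_k^Te. \tag{20}$$

**Proof.** If $\|V(h_k)\|<1$, then (12) gives $\sigma\|e\|\le\|V(h_k)\|^{1-1/q}\le1$. This implies $\|V_k\|<1+26/\sigma=R$, a contradiction. Hence $\|V(h_k)\|\ge1$, and (12) gives (20). □

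**Lemma 5.** *If $x_0\in X_0$, then iteration $0$ is complete and $s_0=\beta(r,1,0)$ with $\beta>0$ and $-2\le r\le0$. Moreover, $5R\le a_1\le7R$ and $3R/2\le b_1\le3R$.*

**Proof.** Put $w=a_0-b_0\in[3R,5R]$. The first two components of $V_0$ form a vector of norm at most $7\eta R$, so $w\le\|V_0\|\le1.01w$.

Suppose $\tau\le1/(16\sigma R)$. Then $\tau<1/52$, so $U=V(x_0-\tau V_0)$ satisfies $\|U-V_0\|\le\|V_0\|/2$. Hence $U^TV_0\ge\|V_0\|^2/2$ and $\|U\|\le8R$, and (8) holds. It follows that $\tau_0\ge\tau_*$.

By (18) and $V(h_0)^TV_0\ge0$, we have $24\tau_0^2w^2\le\tau_0\|V_0\|^2$. Thus

$$d_0\le1.01^3w/24\le R/4.$$

In particular, $0<\|V(h_0)\|\le12R$, and the first two coordinates of $h_0$ lie in $(0,7R)$ and $(0,3R)$. Its third coordinate is $-\tau_0w$. Therefore

$$\tau_0w\le v_1(h_0)\le\tau_0w+7\eta R,\qquad \tau_0w-3\eta R\le-v_2(h_0)\le\tau_0w.$$

Since $\tau_0w\ge30\eta R$, we get $v_2(h_0)<0$ and $r=v_1(h_0)/v_2(h_0)\in[-2,0]$. By (20),

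$$w\,v_3(h_0)\ge V(h_0)^TV_0-84\eta R^2\ge(9\sigma\tau_*-84\eta)R^2>0.$$

The point $x_0-\alpha_0V(h_0)$ lies within $2d_0\le R/2$ of $x_0$ and has a negative third coordinate. The projection resets that coordinate to zero and leaves the other two unchanged. The claims follow. □

**Lemma 6.** *Let $k\ge1$ and $x_k=(a,b,0)\in T$. Suppose that $s_{k-1}$ is a nonzero multiple of $(r,1,0)$, where $-2\le r\le1/2$. Put*

$$\nu=\frac{f(b)}R,\qquad \phi=\frac{f(b)-f(b_{k-1})}{b-b_{k-1}},\qquad \gamma=\nu+\phi+t,$$

*and assume that*

$$180(m+\delta)\le\nu,\qquad 6000\gamma^2\le\sigma\nu,\qquad 500\gamma R\le\sigma b. \tag{21}$$

*If (7) holds and $V(h_k)\ne0$, then $d_k\le b/10$ and*

$$s_k=-\beta(r',1,0),\qquad |r'|\le\frac14,\qquad 0<\beta\le\min\Big\{\frac b2,\ \frac{6\cdot10^4\gamma^2\nu R}{\sigma}\Big\}. \tag{22}$$

**Proof.** We have $\nu\le3\eta<10^{-3}$ and $V_k=(ma,\nu R,w)$ with $R\le w\le8R$. In particular, $\|V_k\|\le9R$. Dividing $s_{k-1}$ and $y_{k-1}+t_ks_{k-1}$ by $b-b_{k-1}$ gives

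$$\tilde s=(r,1,0),\qquad \tilde y=\big((m+t_k)r,\ \phi+t_k,\ r-1\big).$$

Condition (7) is unchanged by this division, whatever the sign of the divisor. Hence

$$\tilde y^Tp_k\le-\theta_k\big(\tilde s^TV_k-\delta\|\tilde s\|\|V_k\|\big)\le-\theta_k(\nu-16m-21\delta)R\le0.$$

Write $e=x_k-h_k=(e_1,e_2,e_3)$. Then $\tilde y^Te\ge0$, so

$$(1-r)e_3\le(2m+3t+\phi)d_k\le3\gamma d_k.$$

Thus $e_3\le6\gamma d_k$. Also $|mae_1+\nu Re_2|\le2\gamma Rd_k$, so $V_k^Te>0$ gives $e_3\ge-2\gamma d_k$. Consequently,

$$|e_3|\le6\gamma d_k,\qquad V_k^Te\le50\gamma Rd_k.$$

By (20) and (21),

$$d_k\le\frac{50\gamma R}{\sigma}\le\frac b{10},\qquad |e_3|\le\frac{300\gamma^2R}{\sigma}\le\frac{\nu R}{20},\qquad V(h_k)^Te\le\frac{2500\gamma^2R^2}{\sigma}.$$

Evaluating (17) at $h_k=(a-e_1,b-e_2,-e_3)$ and using (19), we obtain

$$|v_1(h_k)|\le9mR+\frac{\nu R}{20}\le\frac{\nu R}{10},\qquad \frac{2\nu R}5\le v_2(h_k)\le3\nu R,$$

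$$v_3(h_k)\ge R-\sqrt2\,d_k-24|e_3|\ge\frac R2.$$

Therefore $0<\alpha_k\le2\cdot10^4\gamma^2/\sigma$. Set $\beta=\alpha_kv_2(h_k)$ and $r'=v_1(h_k)/v_2(h_k)$. Then $|r'|\le1/4$ and

$$0<\beta\le\frac{6\cdot10^4\gamma^2\nu R}{\sigma}\le10\nu^2R\le10\nu\eta b\le\frac b2.$$

The first two coordinates of $x_k-\alpha_kV(h_k)$ are positive and the third is negative. Projecting gives (22). □

**Remark 3.** Suppose that $x_0\in X_0$ and that (22) holds at iterations $1,\dots,k$. Then $0<b_{k+1}<b_1\le3R$ and

$$|a_{k+1}-a_1|\le(b_1-b_{k+1})/4\le3R/4.$$

So $x_{k+1}\in T$, and $s_k$ has the form required in Lemma 6. By Lemma 5, the same is true of $x_1$ and $s_0$. An induction therefore only has to check (21) and the absence of an exact hit.

**Theorem 2.** *Take (17) with choice (I) and $\eta=\min\{\eta_0,10^{-8}\sigma\}$. Every run of Algorithm 1 from $X_0$ with $(0,0)$-conjugate directions and no exact hit is infinite and satisfies $\|V_k\|\ge R$ for all $k$. Its iterates converge to a point that does not solve (3), and $y_k^Ts_k>0$ for all $k$.*

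**Proof.** Let $k\ge1$, and suppose that (22) holds at iterations $1,\dots,k-1$. Then $u=b_k/R\in(0,3]$ and $0<b_{k-1}\le2b_k$. Since $f'(b)\le3\eta b^2/R^2$,

$$\phi\le12\eta u^2,\qquad \frac{\eta u^3}{10}\le\nu\le\eta u^2,\qquad \gamma\le13\eta u^2.$$

It follows that

$$\frac{6000\gamma^2}{\nu}\le3.1\cdot10^7\eta\le\sigma,\qquad \frac{500\gamma}{u}\le19500\eta\le\sigma.$$

As $m=\delta=0$, all of (21) holds. By induction, every iterate lies in $T$.

By (22), $\sum_{k\ge1}\|s_k\|\le2b_1$. So the iterates converge, and the residual at their limit has norm at least $R$. Finally, $b_{k+1}\ne b_k$ and (18) give $y_k^Ts_k>0$. □

Since $y_k^Ts_k>0$, the BFGS, DFP and SSR1 matrices stay well defined and positive definite on this example. The failure is not a breakdown of the update. DFSR1 solves the same problem with $t=0$, by Theorem 1.

**Theorem 3.** *There are $c_3,c_4>0$, depending only on $\sigma,\kappa,\rho$, with the following property. If $m,t,\delta\ge0$ and $0<m+\delta+t\le c_3$, then there is a linear mapping (17) on which every run from $X_0$ with $(t,\delta)$-conjugate directions and no exact hit satisfies*

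$$\|V_k\|\ge R\qquad\text{for all }k\le\frac{c_4}{(m+\delta+t)^2(m+\delta+t^2)}. \tag{23}$$

**Proof.** Use choice (II) with

$$\eta=K(m+\delta+t^2),\qquad K=180+24000/\sigma.$$

Choose $c_3\le1$ so small that $\eta\le\min\{\eta_0,\sigma/384000\}$ and $500(4\eta+t)\le\sigma$.

While $R\le b_k\le3R$, we have $\eta\le\nu\le3\eta$, $\phi=\eta$ and $\gamma\le4\eta+t$. The first and third conditions in (21) are then immediate. For the second,

$$6000\gamma^2\le192000\eta^2+12000t^2\le\sigma\eta\le\sigma\nu.$$

Since $\gamma\le5K(m+\delta+t)$, Lemma 6 shows that each such iteration with $k\ge1$ decreases $b_k$ by at most

$$4.5\cdot10^6K^3\sigma^{-1}(m+\delta+t)^2(m+\delta+t^2)R.$$

Take $c_4=\sigma/(10^7K^3)$. Because $b_1\ge3R/2$, induction gives $b_k\ge R$ and $x_k\in T$ throughout the range in (23). □

For $m=t=0$, the bound is $c_4\delta^{-3}$. Thus it also applies to symmetric matrices that satisfy the secant equation only up to a small relative error $\delta$.

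Definition 1 allows a direction rule to know the solution, which is why exact hits were excluded. This exception can be removed for the usual methods. Say that the directions have the *span property* if

$$p_k\in\operatorname{span}\{V_0,\dots,V_k,\ V(h_0),\dots,V(h_{k-1}),\ s_0,\dots,s_{k-1}\}.$$

The updates named in Remark 1 have this property when initialized by multiples of the identity. So does SSR1.

**Proposition 1.** *Each example in Theorems 2 and 3 has a counterpart on $\mathbb{R}^4_+$ that satisfies Assumption 1 with the same $m$, $L=26$ and $D=8R$. On it, the conclusion of the theorem holds for all runs from $X_0\times\{0\}$ whose directions have the stated conjugacy and the span property. No assumption about exact hits is needed.*

**Proof.** Denote the fourth coordinate by $\zeta$. Put $G=\max\{0,R/2-a-\zeta\}$ for choice (I) and $G=\max\{0,R/2-b-\zeta\}$ for choice (II). Define

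$$\widetilde V(x,\zeta)=(V(x),m\zeta)+\nabla\big(\tfrac12G^2\big).$$

The added gradient is monotone, is $2$-Lipschitz, and does not involve $z$. Hence $\widetilde V$ satisfies (1), and (2) with $L=26$. The left side of (18), formed with $\widetilde V$, is still at least $24(z-z')^2$.

For (I), the point $(0,0,0,R/2)$ is a zero. For (II), a zero is obtained by solving

$$z=ma,\qquad b=(1+24m)a,\qquad \eta b+z=m\zeta,\qquad b+(1+m)\zeta=R/2.$$

The first three equations make $a,b,z$ nonnegative multiples of $\zeta$, and the last gives $\zeta>0$. In both cases the zero is feasible and has norm at most $R$.

There is no zero with $\zeta=0$. At such a zero the fourth component would give $G=0$. Then $V(x)=0$, so $x=0$ and $G=R/2$, a contradiction.

Now repeat the inductions above. If the current iterate and all earlier residuals and steps have fourth coordinate zero, and $G=0$ at the current iterate, then $p_k$ and $h_k$ have fourth coordinate zero. Thus there is no exact hit. The bounds $\tau_0\ge\tau_*$, $d_0\le R/4$ and $d_k\le b_k/10$ used only the values at the iterates and the global inequalities just verified. They give $h_k$ a first coordinate above $3R$ in case (I), and a second coordinate of at least $0.9R$ in case (II). So $G(h_k)=0$, and $\widetilde V$ agrees with $(V,0)$ at $h_k$. The rest of each step is unchanged, and $G$ also vanishes at the new iterate. □

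**Corollary 1.** *Fix $L\ge26$, $D\ge8R$ and $0<\varepsilon<R$. Among rules with $(t,0)$-conjugate directions and the span property, the best worst-case value of $N(\varepsilon)$ over all problems satisfying Assumption 1 is*

$$\Theta\Big(\frac1{(m+t)^2(m+t^2)}\Big)\qquad\text{as }m+t\downarrow0.$$

*SSR1 attains this order. For $q=\infty$, the span property can be omitted.*

**Proof.** Combine Theorem 1(ii) with Theorem 3, Proposition 1 and Remark 2. □

## 4. Application to Gradient Mappings

Symmetric updates are most natural when the Jacobian is symmetric. Theorem 1 shows that SSR1 then converges without a shift. The secant equation is nevertheless costly, even for nonnegative least squares in three variables.

**Theorem 4.** *Let $q=\infty$.*

*(i) Let $V$ be a convex gradient satisfying Assumption 1. Then DFSR1 has $N(\varepsilon)\le C\varepsilon^{-2}$. SSR1 has $(t,0)$-conjugate directions and $N(\varepsilon)\le1+C\varepsilon^{-4}$. The constant $C$ depends only on $L,D,\sigma,\kappa,\rho,\ell$.*

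*(ii) For every sufficiently small $\varepsilon>0$, there is a convex quadratic whose gradient satisfies Assumption 1 on $\mathbb{R}^3_+$ with $L=2$, $D=7$ and $x_0=(6,2,0)$, and on which every run with $(\varepsilon^2,0)$-conjugate directions has $\|V_k\|>\varepsilon$ for all $k\le c_5\varepsilon^{-4}$. Here $c_5>0$ depends only on $\sigma,\kappa,\rho$.*

**Proof.** (i) By (10), (16) and (12), every complete iteration satisfies

$$\Delta_k\ge\frac{2\alpha_k\|V(h_k)\|^2}{L}\ge\frac{2\ell\sigma}{L}d_k^2.$$

Thus $\sum_kd_k^2\le LD^2/(2\ell\sigma)$. For DFSR1, Lemmas 1 and 2 give $d_k\ge c_1\|V_k\|/(L+3)$, which proves its bound.

For SSR1, (15) with $x=\hat x$ and (16) give

$$\|V_k\|^2\le c_2LD(d_{k-1}+d_k)\qquad(k\ge1).$$

Squaring and summing proves its bound. If $\bar y^Ts=0$, then $t=0$ and (16) gives $\bar y=0$. So the fallback direction $-V_k$ satisfies (7) with $\theta_k=0$.

(ii) Put $W=\varepsilon(a-b)+z$ and

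$$V=\nabla\big(\tfrac12W^2+25\varepsilon^2b^2\big)=\big(\varepsilon W,\ 50\varepsilon^2b-\varepsilon W,\ W\big).$$

The origin is a solution, and $V$ is $2$-Lipschitz for small $\varepsilon$. Constants in $O(\cdot)$ below depend only on $\sigma,\kappa,\rho$.

Suppose that $x_k\in[5,6]\times[1,2]\times\{0\}$, so that $3\varepsilon\le W(x_k)\le5\varepsilon$. Suppose also that

$$d_k\le\tfrac1{10},\qquad 0<W(h_k)\le9\varepsilon,\qquad \alpha_k=O(1). \tag{24}$$

Then $0<v_1(h_k)\le9\varepsilon^2$ and $36\varepsilon^2\le v_2(h_k)\le105\varepsilon^2$. For small $\varepsilon$ the projection changes only the third coordinate, and

$$s_k=-\beta_k(r_k,1,0),\qquad 0<r_k\le\tfrac14,\qquad 0<\beta_k\le105\alpha_k\varepsilon^2. \tag{25}$$

We verify (24) by induction for as long as $b_k\ge1$.

For $k=0$, we have $V_0=(O(\varepsilon^2),O(\varepsilon^2),4\varepsilon)$. Every $\tau\le1/(2+\sigma)$ passes (8), so

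$$\min\{\kappa,\rho/(2+\sigma)\}\le\tau_0\le\kappa.$$

Hence $d_0=O(\varepsilon)$ and $W(h_0)=4(1-\tau_0)\varepsilon+O(\varepsilon^3)\le5\varepsilon$. By (8),

$$4\varepsilon W(h_0)+O(\varepsilon^4)=V(h_0)^TV_0\ge16\sigma\tau_0\varepsilon^2.$$

So $W(h_0)\ge3\sigma\tau_0\varepsilon$ and $\alpha_0\le2d_0/W(h_0)=O(1)$. This gives (24) and $\beta_0=O(\varepsilon^2)$.

For $k\ge1$, divide $s_{k-1}$ and $y_{k-1}+t_ks_{k-1}$ by $-\beta_{k-1}$. Since $t_k\le\varepsilon^2$, the results are

$$\tilde s=(r_{k-1},1,0),\qquad \tilde y=\big(O(\varepsilon^2),\ O(\varepsilon^2),\ -(1-r_{k-1})\varepsilon\big).$$

As $\tilde s^TV_k>0$, condition (7) gives $\tilde y^Te\ge0$ for $e=x_k-h_k$. Hence $e_3\le O(\varepsilon)d_k$, and (12) yields

$$\sigma d_k^2\le V(h_k)^Te\le V_k^Te\le O(\varepsilon^2)d_k.$$

Therefore $d_k=O(\varepsilon^2)$, $2\varepsilon\le W(h_k)\le6\varepsilon$ and $\alpha_k=O(\varepsilon^2)$. This gives (24) and $\beta_k=O(\varepsilon^4)$.

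By (25), the iterates stay in $[5,6]\times[1,2]\times\{0\}$ until $b_k$ falls below $1$. This takes $\Omega(\varepsilon^{-4})$ iterations, during which $\|V_k\|\ge3\varepsilon$. □

## 5. Conclusions

Within Algorithm 1, the guarantees of DFSR1 cannot be combined with a symmetric secant equation. For directions with the span property, that equation causes nonconvergence when $t=0$. It costs order $t^{-4}$ iterations on monotone problems at a fixed small tolerance as $t\downarrow0$. Extra memory does not improve this order, since a memoryless SR1 method attains it. For convex gradients, the unweighted line search and $t\le\varepsilon^2$, the cost is order $\varepsilon^{-4}$, against $O(\varepsilon^{-2})$ for DFSR1.

These are asymptotic worst-case results with unoptimized constants. They do not predict performance at the value $t=0.01$ used in [8]. They do not cover secant pairs formed from trial points, or restarts and nonsymmetric updates that violate (7). The sharp joint dependence on $t$ and $\varepsilon$ for general monotone mappings remains open.
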